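# Conformal PID Coverage by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a counting proof of the long-run coverage theorem for conformal PID control, due to Angelopoulos, Candès and Tibshirani. Saturation limits how many misses can precede a miss, and how many covers can precede a cover. This bounds both totals and gives the original finite-sample rate, without an induction, a case split or an auxiliary proposition. We also show that the theorem, read literally, is false in one boundary configuration. Our bound keeps the original hypotheses and includes a term for that configuration, and we determine exactly when coverage fails.

## 1 Introduction

A deployed forecaster may face data whose distribution changes in unforeseen ways. Online conformal prediction [GC21] responds by adjusting its prediction sets according to past mistakes. Conformal PID control [ACT23] is a flexible method of this kind, and this note concerns the proof of its main guarantee.

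Fix $\alpha\in(0,1)$ and an arbitrary data sequence $(x_t,y_t)\in\mathcal X\times\mathcal Y$, $t\ge1$. In round $t$, a real-valued score function $s_t$ and a threshold $q_t\in[-\infty,\infty]$ define the prediction set

$$\mathcal C_t=\{y: s_t(x_t,y)\le q_t\}.$$

We also write $s_t$ for the realized score $s_t(x_t,y_t)$. Round $t$ is a *miss* if $s_t>q_t$, and a *cover* otherwise. Put

$$\mathrm{err}_t=\mathbf 1\{s_t>q_t\},\qquad E_t=\sum_{i=1}^t(\mathrm{err}_i-\alpha).$$

*Long-run coverage* means that $E_T/T\to0$.

Starting from any $q_1$, the conformal PID controller sets

$$q_{t+1}=\hat q_{t+1}+r_t(E_t),\qquad t\ge 1. \tag{1}$$

The *scorecast* $\hat q_{t+1}$ is a real number that may depend on the past in any way. The *integrator* $r_t:\mathbb R\to[-\infty,\infty]$ satisfies the *saturation condition*

$$r_t(x)\ge b\ \text{ for }x\ge ch(t),\qquad r_t(x)\le -b\ \text{ for }x\le -ch(t). \tag{2}$$

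Here $b\in(0,\infty]$ and $c>0$. The function $h$ is *admissible*, meaning that it is nonnegative and nondecreasing with $h(t)/t\to0$.

### 1.1 Peek at results

Theorem 1 of [ACT23] asserts long-run coverage whenever the scores and scorecasts lie in $[-b/2,b/2]$. The assertion needs one qualification. Call round $t+1\ge2$ a *corner tie* if

$$r_t(E_t)=s_{t+1}-\hat q_{t+1}=-b.$$

This means that $b$ is finite, the scorecast is exactly $b/2$, and the score and threshold are both exactly $-b/2$. A corner tie is a cover. We call all other covers *ordinary*, and write $Z_T$ for the number of corner ties in the first $T$ rounds.

**Theorem 1.** *Let $b\in(0,\infty]$, and let the scores and scorecasts be real numbers in $[-b/2,b/2]$. If (2) holds with $h$ admissible, then for every $T\ge1$ the iteration (1) satisfies*

$$-ch(T)-1-Z_T\ \le\ E_T\ \le\ ch(T)+1. \tag{3}$$

*Hence long-run coverage holds whenever $Z_T=o(T)$. In the absence of corner ties,*

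$$\left|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\right|\le\frac{ch(T)+1}{T}. \tag{4}$$

The hypotheses are those of [ACT23], and (4) is the rate obtained there. There are no corner ties if $b=\infty$, or if the scores avoid $-b/2$, or if the scorecasts avoid $b/2$.

The whole proof is in Section 2.1. Section 2.2 shows that the statement is false without a qualification on ties, and identifies all the instances in which it is true.

### 1.2 Related work

The controller, its coverage theorem and the rate (4) are due to [ACT23]. Their proof changes variables to remove the scorecast and then applies a proposition about pure error integration. The upper bound in that proposition is proved by induction on $T$, with a base case and separate steps for a saturated and an unsaturated integrator. The lower bound is left to symmetry, which is where the tie is overlooked.

The closest later work is by Wang and Hyndman [WH26], who extend the theorem to delayed feedback using a strong induction with the same two cases. Their Corollary 2 assumes $|s_t-\hat q_t|<b$, which excludes corner ties. Thus the repair by a strict inequality already appears in their paper. Yeh et al. [YZYW26] also revisit the two-sided PID bound, alongside those of other online methods.

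For linear updates, the standard argument first confines the iterates to an interval and then telescopes [GC21]. This approach is developed for general losses in [AJT25]. Confinement can also be proved by following an excursion beyond a barrier, as [WZD26] do for a delayed update.

Expressing coverage through counts is not new. Gui, Barber and Ma [GBM26] rewrite a coverage constraint as a range of allowed error counts, and Fang [Fan26] interprets adaptive conformal inference as comparing misses with an allowance. Keeping counts near proportional quotas is also a classical theme in apportionment [BY75, Tij80]. Our observation is that counting misses and covers separately, against quotas fixed at the final time, proves the PID theorem outright. We have not seen this proof elsewhere.

## 2 Methods

### 2.1 Counting misses and covers

*Proof of Theorem 1.* Let $M_t$ and $K_t$ be the numbers of misses and covers in the first $t$ rounds, so that

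$$E_t=M_t-\alpha t=(1-\alpha)t-K_t. \tag{5}$$

Round $t+1$ is a miss exactly when $r_t(E_t)<s_{t+1}-\hat q_{t+1}$, and the right side lies in $[-b,b]$. So for $1\le t<T$, by (2) and (5),

$$
\begin{aligned}
\text{miss at }t+1&\ \Rightarrow\ r_t(E_t)<b&&\Rightarrow\ E_t<ch(t)&&\Rightarrow\ M_t<\alpha T+ch(T),\\
\text{ordinary cover at }t+1&\ \Rightarrow\ r_t(E_t)>-b&&\Rightarrow\ E_t>-ch(t)&&\Rightarrow\ K_t<(1-\alpha)T+ch(T).
\end{aligned}\tag{6}
$$

Up to time $T$, then, no miss has more than $\alpha T+ch(T)$ misses before it, and no ordinary cover has more than $(1-\alpha)T+ch(T)$ covers before it. (Round 1 has nothing before it.) A list in which no item has more than $A\ge0$ predecessors has at most $A+1$ items. Therefore

$$M_T\le\alpha T+ch(T)+1,\qquad K_T-Z_T\le(1-\alpha)T+ch(T)+1.$$

By (5), these two inequalities are (3). The remaining claims follow on dividing by $T$. ∎

The original proof is already short, so it is worth saying what has been removed. The error $E_t$ moves in both directions against a moving barrier. The inductive proofs therefore carry an invariant through time, and check on each side that both kinds of step preserve it. A count only increases, so a fixed bound on its value just before each increase bounds its total. No invariant is needed, and one never asks whether a given round is saturated. The scorecast needs no separate reduction, and the display (6) handles both sides explicitly.

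The same lines recover the other coverage bounds of [ACT23].

- **Error integration.** We used the range assumptions only through $|s_t-\hat q_t|\le b$. So (3) also holds when $\hat q_t=0$ and the scores lie in $[-b,b]$, the setting of their Proposition 2.

- **Strict saturation.** Suppose that $r_t(x)<-b$ whenever $x<-ch(t)$, as is true for any strictly increasing integrator satisfying (2). Then every cover at time $t+1$ has $E_t\ge-ch(t)$. The count now applies to all covers, so (4) holds regardless of ties.

- **Quantile tracking.** Take $q_1=0$, $\hat q_t=0$ and $r_t(x)=\eta x$, with $\eta>0$, $b<\infty$ and $ch(t)=b/\eta$. The previous two remarks give $|E_T|\le b/\eta+1$, which is their Proposition 1.

### 2.2 Corner ties

This subsection is not needed for Theorem 1. It accounts for the difference between that theorem and the statement printed in [ACT23].

**Proposition 1.** *The hypotheses of Theorem 1 alone do not imply long-run coverage.*

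*Proof.* Take $b=2$, $c=1$, $h\equiv2$ and $r_t(x)=\max\{-2,\min\{x,2\}\}$, so that (2) holds. Let $s_t\equiv-1$, $\hat q_t\equiv1$ and $q_1=1$. Every threshold is at least $-1$, so every round is a cover. Hence $E_T/T=-\alpha$ for all $T$. ∎

By the upper bound in (3), such a failure can only be one of overcoverage. To describe it exactly, let

$$W_T=\max_{0\le u\le T}\big\{Z_T-Z_u-(1-\alpha)(T-u)\big\}.$$

This is the largest amount by which corner ties alone exceed the nominal number of covers in a window ending at $T$. Its form is borrowed from the workload formula for a single-server queue [Lin52].

**Proposition 2.** *Under the hypotheses of Theorem 1, $|E_T+W_T|\le ch(T)+1$ for all $T\ge1$. Thus long-run coverage holds if and only if $W_T=o(T)$.*

*Proof.* Corner ties are covers, so (5) gives, for $0\le u\le T$,

$$E_T+Z_T-Z_u-(1-\alpha)(T-u)\le E_u. \tag{7}$$

Equality holds if rounds $u+1,\dots,T$ contain no ordinary cover. We have $E_u\le ch(T)+1$, by (3) and $E_0=0$. Maximizing (7) over $u$ gives the upper bound.

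For the lower bound, let $u$ be the last ordinary cover up to time $T$, or $0$ if there is none. Equality in (7) gives $E_T+W_T\ge E_u$. If $u\le1$, then $E_u\ge-1$. Otherwise (6) gives $E_u=E_{u-1}-\alpha>-ch(T)-1$. ∎

## 3 Discussion

Saturation imposes one quota on misses and another on covers. The quotas add up to $T+o(T)$, and every round other than a corner tie uses one of them. Unless such ties are frequent, both quotas must be nearly filled, which is long-run coverage.

The count also works for fractional losses and delayed feedback. The following statement is proved in Appendix A.

**Proposition 3.** *Fix an integer $d\ge1$, and let $r_t$ satisfy (2) with $h$ admissible. For losses $\ell_t\in[0,1]$, put $R_t=\sum_{i=1}^t(\ell_i-\alpha)$ and $q_{t+d}=r_t(R_t)$, with $q_1,\dots,q_d$ arbitrary. Suppose that $\ell_t=0$ whenever $q_t\ge b$, and $\ell_t=1$ whenever $q_t\le-b$. Then $|R_T|\le ch(T)+d$ for all $T\ge1$.*

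The case $d=1$ is the risk control bound of [ACT23, Proposition 3]. For miscoverage losses, this is the delayed-feedback bound of [WH26, Proposition 3].

## A Risk control with delayed feedback

*Proof of Proposition 3.* Put $M_t=\sum_{i\le t}\ell_i$ and $K_t=\sum_{i\le t}(1-\ell_i)$, so that $R_t=M_t-\alpha t=(1-\alpha)t-K_t$. For $1\le t\le T-d$, saturation gives

$$
\begin{aligned}
\ell_{t+d}>0&\ \Rightarrow\ r_t(R_t)<b&&\Rightarrow\ M_t<\alpha T+ch(T),\\
1-\ell_{t+d}>0&\ \Rightarrow\ r_t(R_t)>-b&&\Rightarrow\ K_t<(1-\alpha)T+ch(T).
\end{aligned}
$$

Either $M_T\le d$, or the last nonzero term of $M_T$ has index $t+d$ with $t\ge1$, in which case $M_T=M_{t+d}\le M_t+d$. In both cases $M_T\le\alpha T+ch(T)+d$. The same reasoning for the terms $1-\ell_i$ gives $K_T\le(1-\alpha)T+ch(T)+d$. Together these say that $|R_T|\le ch(T)+d$. ∎
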